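# ON THE K-CUT PROBLEM AT POINTS OF SMALL DEPTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a graph with $n$ nodes and nonnegative integer edge-weights, let $f(k)$ be the weight of a minimum $k$-cut. Say that $k$ has depth at most $d$ if some line of positive slope through $(k,f(k))$ has at most $d$ other points $(i,f(i))$ on or below it. We find a minimum $k$-cut for every such $k$. Up to a polynomial factor, this takes randomized time $(2d)^{O(d^2)}n^d$ or deterministic time $(2d)^{O(d^2)}n^{2d}$. The polynomial solvability of the problem for fixed $k$ and of the convex envelope of $f$ are special cases. It also follows that $f$ can be computed in polynomial time if its increments are out of order only within a bounded distance. In contrast, deciding whether $f$ is convex is NP-complete, and finding a minimum $k$-cut is NP-hard even if $f$ is linear.

**Key words.** k-cut problem, convex envelope, halfspace depth, tree packing

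**AMS subject classifications.** 90C27, 05C85, 68Q25

## 1. Introduction

Consider a graph $G=(V,E)$ with $n$ nodes and nonnegative integer weights $w$, and let $L$ be the size of its encoding. For a partition $P$ of $V$, we write $|P|$ for its number of parts and $\delta(P)$ for the set of edges between different parts. The *$k$-cut problem* asks for a partition attaining

$$f(k)=\min\{w(\delta(P)) : |P|=k\},\qquad 1\le k\le n. \tag{1.1}$$

This problem is NP-hard, and exact polynomial algorithms for general graphs have come from two directions.

The first is to fix $k$, as Goldschmidt and Hochbaum [11] did. Gupta, Harris, Lee and Li [12] obtained randomized time $n^k(\log n)^{O(k^2)}$. Li and Vaughn [15] obtained deterministic time $k^{O(k^2)}n^{k+O(1)}$, and Vaughn [19] lowered the exponent to $k-1$ for polynomially bounded weights.

The second is to leave the number of parts free, and to

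$$\text{minimize }\ \Phi_\lambda(P)=w(\delta(P))-\lambda|P|. \tag{1.2}$$

Cunningham [8] solved (1.2). Varying $\lambda$ gives the principal sequence of partitions [17], and with it the convex envelope of $f$ on $\{1,\dots,n\}$; see also [5], [18]. Barahona [4] used the solution of (1.2) subject to $|P|\ge2$, from [2], to compute the convex envelope $g$ of $f$ on $\{2,\dots,n\}$. This solves (1.1) at the breakpoints of $g$, however large they are, and it determines $f$ if $f$ is convex.

We ask what can be computed at the points that the envelope just misses, and in particular whether a nearly convex $f$ can still be computed. Put $\ell_i(\lambda)=f(i)-\lambda i$, and define the *depth* and the *open depth* of $k$ by

$$\operatorname{dep}(k)=\min_{\lambda>0}\big|\{i\ne k:\ell_i(\lambda)\le\ell_k(\lambda)\}\big|,\qquad 
\operatorname{dep}^\circ(k)=\min_{\lambda\ge0}\big|\{i:\ell_i(\lambda)<\ell_k(\lambda)\}\big|.$$

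These are one-sided versions of the halfspace depth of $(k,f(k))$ among the points $(i,f(i))$. A breakpoint of $g$ has depth at most one. If $f(k)>0$, then a small $\lambda$ shows that $\operatorname{dep}(k)\le k-1$. So both directions above treat points of bounded depth.

We show that bounded depth is enough. For any $d\ge1$, minimum $k$-cuts for all $k$ of depth at most $d$ can be found in randomized time $(2d)^{O(d^2)}n^dL^{O(1)}$. The value $f(k)$ is obtained whenever the open depth is at most $d$. Thus $k$ can be replaced by its depth in the exponent of [12], at the price of an additive constant. To our knowledge, no polynomial algorithm was known even for all points of depth one.

We also show that the definition of depth cannot be relaxed in two natural ways. Open depth zero does not suffice for finding the cut, and being adjacent to a breakpoint does not suffice for finding the value, unless P = NP.

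Several of our tools are borrowed. Guessing a few elements and then minimizing without constraints is the method of [10] and [16] for submodular set functions. It does not apply directly to partitions, because keeping three prescribed nodes apart is already NP-hard, so we guess entire cuts. We count them with a theorem of [12], after a perturbation as in [15], and with tree packings as in [13] and [5]. The main work is to show that the guesses cost only one factor of $n$ for each point on or below the line.

Section 2 treats the case where a suitable $\lambda$ is given. Section 3 removes this assumption and contains the main theorem. Section 4 contains the hardness results.

## 2. A fixed multiplier

In this section we are given an integer $d\ge1$, a rational $\lambda>0$ whose size is counted in $L$, and an integer $k$. We assume that the unknown set

$$D=\{i\ne k:\ell_i(\lambda)\le\ell_k(\lambda)\}$$

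has at most $d$ elements. We write $\Phi=\Phi_\lambda$ and $\varepsilon=1/(d+1)$.

If $\lambda$ has denominator $b$, add $2^{-i}/b$ to the weight of the $i$th edge. The total added is less than $1/b$. Hence $D$ does not grow, and a minimum $k$-cut for the new weights is minimum for the old ones. So in this section *different edge sets have different weights*.

Let $P\wedge R$ be the coarsest common refinement of two partitions, and $P\vee R$ their finest common coarsening. It is well known that

$$\Phi(P\wedge R)+\Phi(P\vee R)\le\Phi(P)+\Phi(R). \tag{2.1}$$

Indeed, $\delta(P\wedge R)=\delta(P)\cup\delta(R)$ and $\delta(P\vee R)\subseteq\delta(P)\cap\delta(R)$. Moreover, the bipartite intersection graph of the parts has $|P|+|R|$ nodes, $|P\wedge R|$ edges and $|P\vee R|$ components. By (2.1), a family closed under $\wedge$ and $\vee$ contains a *finest minimizer* of $\Phi$, which refines all the other minimizers.

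A *cut* will mean a 2-cut. We use four known facts.

* **(F1)** Problem (1.2) can be solved in polynomial time [8]. A slight increase of $\lambda$ gives its finest minimizer.
* **(F2)** The cuts of a graph can be listed in order of weight with polynomial delay [20].
* **(F3)** Let $j\ge3$. A graph $H$ with $N$ nodes and minimum $j$-cut weight $f_H(j)$ has at most $j^{O(j)}N$ cuts of weight less than $2f_H(j)/j$ [12, Lemma 7 and Theorem 9]. We fix a positive integer $M=(2d)^{O(d)}$ such that this bound is at most $MN$ for $3\le j\le d+1$.
* **(F4)** Suppose that $w(\delta(S))\ge\lambda(|S|-1)$ for every partition $S$ of a graph. Then there is a random spanning tree $T$ with $\Pr[e\in T]\le w(e)/\lambda$ for every edge $e$. This is the fractional form of the theorem of Tutte and Nash-Williams. The distribution can be computed in polynomial time [3].

**The target.** Let $Q^*$ be an optimal partition into $k$ parts. We search for a refinement of $Q^*$ that admits no very cheap further splitting. Let $Q$ be the finest minimizer of $\Phi_{\varepsilon^2\lambda}$ among the refinements of $Q^*$. Write $|Q|=k+t$, and put

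$$D^-=\{i\in D:i<k\},\qquad D^+=\{i\in D:i>k+t\}.$$

Suppose that $Y$ is a union of $s$ parts of $Q$, and that the edges between these parts have total weight $W$. The *excess* of $Y$ is $\operatorname{ex}(Y)=W/\lambda-(s-1)$. Every coarsening $C$ of $Q$ satisfies

$$\Phi(Q)-\Phi(C)=\lambda\sum_{Y\in C}\operatorname{ex}(Y). \tag{2.2}$$

**LEMMA 2.1.**

(a) *$|D^-|+t+|D^+|\le d$.*

(b) *If $\Phi(R)\le\Phi(Q)$ and $|R|\ne|Q|$, then $|R|\in D^-\cup D^+$.*

(c) *If $R$ properly refines $Q$, then $w(\delta(R)\setminus\delta(Q))>\varepsilon^2\lambda$.*

(d) *If a union of at most $d+1$ parts of $Q$ has positive excess, then $Q=Q^*$.*

*Proof.* The choice of $Q$ gives (c), and also

$$w(\delta(Q))\le f(k)+\varepsilon^2\lambda t. \tag{2.3}$$

Suppose that $t\ge1$. Since $f$ is nondecreasing, (2.3) shows that $k+i\in D$ for every integer $i$ with $\varepsilon^2t\le i\le t$. There are more than $t/2$ such integers, so $t<2d$ and $\varepsilon^2t<1$. Hence $k+1,\dots,k+t\in D$, which gives (a).

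For (b), note that $\Phi(Q)\le\Phi(Q^*)$ by (2.3), so $|R|\in D\cup\{k\}$. If $k\le|R|<k+t$, then $\Phi(R)\ge f(k)-\lambda(k+t-1)>\Phi(Q)$, a contradiction.

For (d), suppose that $t\ge1$. Merging two parts of $Q$ leaves at least $k$ parts. So by (2.3) the weight between any two parts is at most $\varepsilon^2\lambda t<\varepsilon\lambda$. For $s\le d+1$ parts we get $W\le\binom s2\varepsilon\lambda\le\lambda(s-1)$. □

**The steps.** The search works on a graph $G'$ obtained from $G$ by contracting edges outside $\delta(Q)$ and deleting edges of $\delta(Q)$. Initially $G'=G$. We regard partitions of $G'$ as partitions of $V$, and use $\delta'$ and $\Phi'$ for $G'$. Since $Q$ cuts every deleted edge,

$$\Phi'(R)\le\Phi'(Q)\quad\text{implies}\quad\Phi(R)\le\Phi(Q). \tag{2.4}$$

Let $P$ be the finest minimizer of $\Phi'$ over all partitions of $G'$. For $Y\in P$, let $H$ be the subgraph of $G'$ induced by $Y$. Splitting $Y$ increases $\Phi'$, so

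$$w(\delta_H(S))>\lambda(|S|-1)\quad\text{for every partition $S$ of $H$ with }|S|\ge2. \tag{2.5}$$

In particular $H$ is connected and (F4) applies to it. As long as $P\ne Q$, one of the following *steps* is possible.

* *Contraction.* If $Q$ does not refine $P$, contract an edge of $\delta'(P)\setminus\delta(Q)$. Such an edge exists by Lemma 2.1(c), applied to $P\wedge Q$.
* *Deletion.* If $Q$ properly refines $P$, take a part $Y\in P$ that is not a part of $Q$, and a nonempty union $U\subsetneq Y$ of parts of $Q$. Delete $\delta_H(U)$, the set of edges between $U$ and $Y\setminus U$.

For the analysis, let $C$ be the finest minimizer of $\Phi'$ among the coarsenings of $Q$. Contractions do not change $C$, and $C=P$ just before a deletion.

**LEMMA 2.2.** *A deletion changes $C$ only by splitting $Y$ into sets, each contained in $U$ or in $Y\setminus U$. We call them the* children *of $Y$. Their total excess is less than $\operatorname{ex}(Y)$. At all times, every part of $C$ has nonnegative excess and contains no deleted edge.*

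*Proof.* Let $\Phi''$ and $C''$ be the function and the minimizer after the deletion. Since $\Phi'(C\vee C'')\ge\Phi'(C)$, inequality (2.1) gives $\Phi'(C\wedge C'')\le\Phi'(C'')$. The partitions $C\wedge C''$ and $C''$ cut the same edges inside $Y$, so the last inequality also holds for $\Phi''$. Hence $C''$ refines $C$.

Splitting a part of $C$ other than $Y$ still increases the objective. A subset of $Y$ that meets both $U$ and $Y\setminus U$ can now be split with a gain of $\lambda$. This proves the first assertion. By induction, no part of $C$ contains a deleted edge.

Splitting a part $Z\in C$ into parts of $Q$ therefore changes $\Phi'$ by $\lambda\operatorname{ex}(Z)$, so $\operatorname{ex}(Z)\ge0$. Finally, any partition $S$ of $Y$ into unions of parts of $Q$ satisfies

$$\operatorname{ex}(Y)-\sum_{Z\in S}\operatorname{ex}(Z)=w(\delta_H(S))/\lambda-(|S|-1). \tag{2.6}$$

For the partition into children this is positive by (2.5). □

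**LEMMA 2.3.** *A sequence of steps contains at most $|D^-|$ deletions and at most $|D^+|$ contractions.*

*Proof.* Before a deletion, $|C|<|Q|$ and $\Phi'(C)\le\Phi'(Q)$. So $|C|\in D^-$ by (2.4) and Lemma 2.1(b). The deletion increases $|C|$, which gives the first bound.

Let $R$ be the finest minimizer of $\Phi'$ among the partitions of $G'$ that refine $Q$. A deletion lowers $\Phi'$ equally on all these partitions, so it does not change $R$. From $\Phi'(R\vee P)\ge\Phi'(P)$ and (2.1) we get $\Phi'(R\wedge P)\le\Phi'(R)$, so $R$ refines $P$.

An edge $e$ about to be contracted therefore lies in $\delta(R)\setminus\delta(Q)$. Thus $|R|>|Q|$, and $|R|\in D^+$ as before. Let $R''$ be the minimizer after the contraction. The partition $R\vee R''$ refines $Q$ and does not cut $e$, so $\Phi'(R\vee R'')\ge\Phi'(R'')$. By (2.1), $R$ refines $R''$. Since $R$ cuts $e$ and $R''$ does not, $|R''|<|R|$. □

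Most steps can be guessed with probability of order $1/n$, and we now identify the exceptions. Call the set $Y$ of a deletion *rigid* if $\operatorname{ex}(Y)\le1$ and

$$w(\delta_H(S))>\lambda(|S|-\varepsilon)$$

for every partition $S$ of $Y$ into two or more unions of parts of $Q$. By (2.6), a rigid set has excess greater than $1-\varepsilon\ge1/2$, and its children have excess less than $\varepsilon\le1/2$.

A deletion in a rigid set has *cost* two, and every other step has cost one. Every contraction is *good*, and a deletion is *good* if some child has excess at most $1/2$. By Lemma 2.2, a deletion is good if $U$ is a single part of $Q$, and also if $\operatorname{ex}(Y)\le1$.

The next lemma shows that rigid sets force additional elements into $D^-$, and that these pay for the higher cost.

**LEMMA 2.4.** *A sequence of good steps has total cost at most $d-t+1$.*

*Proof.* Suppose that there are $r$ deletions, and that $Z_1,\dots,Z_x$ are the rigid sets split by them. By Lemmas 2.1(a) and 2.3, it suffices to prove that $|D^-|\ge r+x-1$ when $x\ge1$.

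The sets that occur as parts of $C$ form a forest, in which the excess decreases from parent to child. So no $Z_i$ is a descendant of another, and the $Z_i$ are disjoint. Let $a$ be the number of split sets that properly contain some $Z_i$.

Start from the initial $C$ and carry out the $r$ splittings in a new order. Take these $a$ sets first, and always take parents before children. We obtain coarsenings $C_0,\dots,C_r$ of $Q$ with sizes $p_0<\dots<p_r\le|Q|$. By (2.2) and Lemma 2.1(b), all of $p_0,\dots,p_{r-1}$ lie in $D^-$. Note that $a<r$.

Each $Z_i$ is a part of $C_a$. Each of the first $a$ split sets has a child of excess at most $1/2$. This child contains no $Z_i$, so it is a further part of $C_a$. Hence

$$p_a\ge a+x.$$

For $i\le a$, the total excess of $C_i$ is at least that of $C_a$. The latter exceeds $x(1-\varepsilon)>x-1$, because $x\le d$. Merging two parts increases $\Phi$ by at most $\lambda$. So after at most $x-1$ merges in $C_i$, the value of $\Phi$ is still at most $\Phi(Q)$. It follows that $D^-$ contains

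$$I=\{p\ge1: p_i-x<p\le p_i\text{ for some }i\le a\}.$$

We claim that $|I|\ge a+x$. This is clear if $I=\{1,\dots,p_a\}$. Otherwise let $p<p_a$ be the largest positive integer missing from $I$. None of $p,\dots,p+x-1$ is among $p_0,\dots,p_a$. So $I$ contains the $x-1$ numbers $p+1,\dots,p+x-1$ in addition to $p_0,\dots,p_a$, and the claim holds.

Together with $p_{a+1},\dots,p_{r-1}$, this gives at least $r+x-1$ elements of $D^-$. □

**The guesses.** The algorithm does not know $Q$. It computes $P$ and makes one of four *moves*, each with probability $1/4$. In moves 2–4, $Y$ is the part of $P$ containing a uniformly random node of $G'$, and $N$ is the number of nodes of $H$. A move that cannot be carried out is skipped.

1. Contract an edge of $\delta'(P)$, chosen with probability proportional to its weight.
2. Delete a cut chosen uniformly among the $MN$ lightest cuts of $H$.
3. Draw a tree $T$ of $H$ from (F4), and choose a uniformly random edge $e$ of $T$. Delete the cut of $H$ between the two components of $T-e$.
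4. Delete a cut chosen uniformly among the $N^2$ lightest cuts of $H$.

If $H$ has fewer cuts than specified, we use all of them. Put $\kappa=\varepsilon^2/(4M)$.

**LEMMA 2.5.** *Suppose that $P\ne Q$ after a sequence of steps. Then for some $z\in\{1,2\}$, the next move is a good step of cost $z$ with probability at least $(\kappa/n)^z$.*

*Proof.* Suppose first that $Q$ does not refine $P$. The set $\delta'(P)\setminus\delta(Q)$ equals $\delta(P\wedge Q)\setminus\delta(Q)$, so its weight exceeds $\varepsilon^2\lambda$. Comparing $P$ with $\{V\}$ gives $w(\delta'(P))<\lambda n$. Thus move 1 succeeds with probability at least $\varepsilon^2/n$.

Otherwise fix a part $Y\in P$ that is a union of $s\ge2$ parts of $Q$. It is selected with probability at least $N/n$. Let $Q_Y$ be the partition of $Y$ into these parts, and let $W=w(\delta_H(Q_Y))$. Let $U$ be the part of $Q_Y$ with the lightest cut in $H$, so that

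$$w(\delta_H(U))\le2W/s. \tag{2.7}$$

By Lemma 2.2, a partition of $H$ has the same weight in $H$ as in $G[Y]$.

*Case 1: $\operatorname{ex}(Y)>1$, that is, $W>\lambda s$.* We show that $\delta_H(U)$ is among the $MN$ lightest cuts of $H$. Then move 2 succeeds with probability at least $1/(Mn)$.

If $s\le d+1$, then $Q=Q^*$ by Lemma 2.1(d), and so $W=f_H(s)$. For $s=2$, the cut $\delta_H(U)$ is the lightest one. For $s\ge3$, the cuts of the $s$ parts are different edge sets, since $H$ is connected. Their weights are then different, so (2.7) is strict and (F3) applies.

If $s>d+1$, replace $Q_Y$ in $Q$ by a minimum $j$-cut of $H$, for $j=1,\dots,d+1$. This gives partitions of $d+1$ different sizes, all smaller than $|Q|$. By Lemma 2.1(b), one of them has a larger value of $\Phi$ than $Q$. For this $j$,

$$f_H(j)-\lambda j>W-\lambda s>0.$$

Hence $j\ge2$, and since $j<s$ we get $f_H(j)/j>W/s$. By (2.7), $w(\delta_H(U))<2f_H(j)/j$. This is impossible for $j=2$, so (F3) applies.

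*Case 2: $\operatorname{ex}(Y)\le1$ and $Y$ is not rigid.* There is a coarsening $S$ of $Q_Y$ with $|S|\ge2$ and $w(\delta_H(S))\le\lambda(|S|-\varepsilon)$. The integer $|T\cap\delta_H(S)|$ is at least $|S|-1$, and its expectation is at most $|S|-\varepsilon$. So it equals $|S|-1$ with probability at least $\varepsilon$.

In that event every part of $S$ is connected in $T$. For any $e\in T\cap\delta_H(S)$, the components of $T-e$ are then unions of parts of $S$. So move 3 succeeds with probability at least $\varepsilon/n$.

*Case 3: $Y$ is rigid.* Since $\operatorname{ex}(Y)\le1$, inequality (2.7) gives $w(\delta_H(U))\le2\lambda$. A cut of weight at most $2\lambda$ contains at least one edge of $T$, and at most two in expectation. So it contains at most two with probability at least $1/2$.

For a given tree, exactly $\binom N2$ cuts contain one or two of its edges. Hence fewer than $N^2$ cuts have weight at most $2\lambda$. Move 4 succeeds with probability at least $1/n^2$, and here the cost is two. □

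**LEMMA 2.6.** *If $|D|\le d$, a minimum $k$-cut can be found with probability at least $1/2$ in time $(2d)^{O(d^2)}n^dL^{O(1)}$. It can be found deterministically in time $(2d)^{O(d^2)}n^{2d}L^{O(1)}$.*

*Proof.* We try each value $t=0,\dots,d$ and return the lightest $k$-cut found. Consider the correct $t$.

A *run* starts from $G$, makes $d$ moves, and records every partition $P$ that appears. Lemmas 2.3–2.5 and induction on the remaining cost show that a run records $Q$ with probability at least $(\kappa/n)^{d-t+1}$.

If $t\ge1$, we apply color-coding [1] to each recorded partition with $k+t$ parts. The partition $Q^*$ arises from $Q$ by merging disjoint groups of $s_1,\dots,s_q\ge2$ parts, where $\sum(s_i-1)=t$. Thus $q\le t$, $\sum s_i\le2t$ and $s_i\le t+1$.

Color the parts at random with $t$ colors. With probability at least $t^{-2t}$, the whole $i$th group receives color $i$, for every $i$. For each of the $2^{t-1}$ possible sequences $(s_i)$, enumerate the sets of $s_i$ parts of color $i$, and merge the set with the largest weight between its parts. For the correct coloring and sequence, the result is a $k$-cut no heavier than $Q^*$.

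This takes time $2^tn^tL^{O(1)}$ per partition, and $O(t^{2t}(n/\kappa)^{d-t+1})$ runs suffice. The first bound follows.

For the deterministic bound we try all contractions, and all deletions available in moves 2 and 4. There are at most $(M+2)n^2$ choices at each stage. One of them is a step whenever $P\ne Q$, because the count in Case 3 uses only $\operatorname{ex}(Y)\le1$. By Lemma 2.3, some sequence of at most $d-t$ choices reaches $Q$. We then try all sequences of $t$ merges of two parts, of which there are at most $n^{2t}$. □

## 3. The lowest levels

We return to the integer weights, and assume without loss of generality that $1\le d<n$. The convex envelope of $f$ is obtained from the minimum of the lines $\ell_i$. Here we follow the $d+1$ lowest lines as $\lambda$ varies.

Two lines meet at a rational number in $[0,w(E)]$ with denominator less than $n$. Call $\lambda>0$ *generic* if no two lines meet there. For such a $\lambda$, let $I(\lambda)$ be the set of indices of the $d+1$ lowest lines. A line strictly above $\ell_k$ stays above it after a small change of $\lambda$. Therefore $\operatorname{dep}(k)\le d$ if and only if $k\in I(\lambda)$ for some generic $\lambda$.

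To compute $I(\lambda)$, run the algorithm of Lemma 2.6 for every $k$, and keep the $d+1$ outputs with the smallest values of $\Phi_\lambda$. For $k\in I(\lambda)$ the hypothesis of the lemma holds, so the output has value $\ell_k(\lambda)$. For any other $k$, an output has value at least $\ell_k(\lambda)$ and is discarded. We call this a *query*. Polynomially many repetitions make its probability of error exponentially small.

To choose the queries, consider

$$\psi(\lambda)=\min_{|I|=d+1}\ \sum_{i\in I}\ell_i(\lambda),\qquad\lambda\ge0.$$

This function is concave and piecewise linear, with integer slopes in $[-n^2,-1]$. At a generic point the minimizing set is unique, and its sum agrees with $\psi$ on the whole linear piece containing that point. So $I(\lambda)$ is the same at all generic points of a piece, and it is enough to find every piece.

We use the method of Eisner and Severance [9], which is also the one applied in [4]. If $\mu\ge0$ has denominator at most $n^2$, then a query at $\mu+n^{-4}$ gives the piece immediately to the right of $\mu$. We begin with $\mu=0$ and $\mu=w(E)$. Given two distinct pieces, we take for $\mu$ the point where their lines meet. Either $\psi(\mu)$ lies on both lines and the pieces are consecutive, or the query gives a new piece between them. After $O(n^2)$ queries we know all the pieces.

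We now have $f(k)$ and a minimum $k$-cut for all $k$ of depth at most $d$. The corresponding lines determine $l_d(\lambda)$, the $(d+1)$st smallest of $\ell_1(\lambda),\dots,\ell_n(\lambda)$, for every $\lambda\ge0$. So we can compute

$$g_d(k)=\begin{cases}f(k)&\text{if }\operatorname{dep}(k)\le d,\\[2pt] \max_{\lambda\ge0}\,\big(l_d(\lambda)+\lambda k\big)&\text{otherwise.}\end{cases}$$

In the second case $\ell_k\ge l_d$ at all generic points, and hence on all of $[0,\infty)$. Thus $g_d(k)\le f(k)$. Equality holds exactly when, for some $\lambda\ge0$, at most $d$ lines lie strictly below $\ell_k$. Also $l_d\ge\min_{i\ge2}\ell_i$, which gives $g_d\ge g$ on $\{2,\dots,n\}$. We have proved the following.

**THEOREM 3.1.** *Given a graph with nonnegative integer weights and an integer $d$ with $1\le d<n$, one can compute*

(a) *the set of all $k$ with $\operatorname{dep}(k)\le d$, and a minimum $k$-cut for each of them;*

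(b) *a lower bound $g_d\le f$, with $g_d\ge g$ on $\{2,\dots,n\}$, such that $g_d(k)=f(k)$ if and only if $\operatorname{dep}^\circ(k)\le d$.*

*This takes time $(2d)^{O(d^2)}n^dL^{O(1)}$ with probability of error at most $2^{-n}$, or deterministic time $(2d)^{O(d^2)}n^{2d}L^{O(1)}$.* □

We can now answer the question about nearly convex functions. Call $f$ *$c$-convex* if

$$f(i+1)-f(i)\le f(j+1)-f(j)\qquad\text{whenever }1\le i\text{ and }i+c<j<n.$$

Thus $0$-convexity is convexity on $\{1,\dots,n\}$. Increments within distance $c$ of each other may be out of order by any amount.

**COROLLARY 3.2.** *For every fixed integer $c\ge1$, if $f$ is $c$-convex then $f$ can be computed in randomized time $n^{2c}L^{O(1)}$, or deterministic time $n^{4c}L^{O(1)}$.*

*Proof.* We show that $\operatorname{dep}^\circ(k)\le2c$ for every $k$. Take integers $u,v>c$ with $k-u\ge1$ and $k+v\le n$. For $\theta$ uniform in $[0,1)$, put $i=k+\lfloor(\theta-1)u\rfloor$ and $j=k+\lfloor\theta v\rfloor$. Then $i$ is uniform in $\{k-u,\dots,k-1\}$, $j$ is uniform in $\{k,\dots,k+v-1\}$, and

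$$j-i\ge\lfloor\theta(c+1)\rfloor-\lfloor(\theta-1)(c+1)\rfloor=c+1.$$

Taking expectations in the definition of $c$-convexity gives

$$\frac{f(k)-f(k-u)}u\le\frac{f(k+v)-f(k)}v.$$

Let $\lambda$ be the largest left-hand side, or zero if there is no admissible $u$. Then $\ell_p(\lambda)\ge\ell_k(\lambda)$ whenever $|p-k|>c$. □

## 4. Some hard instances

The exponent in Theorem 3.1 must grow linearly with $d$ under the Exponential Time Hypothesis. Indeed, the $(k-1)$-clique problem reduces to the $k$-cut problem [14], and $\operatorname{dep}(k)\le k-1$ when $f(k)>0$. So by [6] the hypothesis excludes deterministic time $F(d)L^{o(d)}$, for any computable $F$.

Next we show that part (a) of the theorem does not extend to the open depth, unless P = NP. The weights below are rational, and can be scaled to integers.

**THEOREM 4.1.** *It is NP-complete to decide whether $f$ is convex on $\{2,\dots,n\}$. Unless* P = NP, *no polynomial algorithm finds minimum $k$-cuts in all graphs for which $f$ is linear.*

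*Proof.* The function $f$ is convex if and only if there is a $k$-cut of weight $g(k)$ for every $k\ge2$. Since $g$ is computable in polynomial time [4], the problem is in NP.

Let $B$ be a simple graph with $h$ nodes and $m$ edges, in which we seek a clique of size $t$, where $3\le t\le h$. Put

$$q=\tbinom t2,\qquad b=h+1-t,\qquad\tau=bq+t,\qquad K=h+bm.$$

An *ear of size $a$* is a path with $a$ new interior nodes and $a+1$ edges, each of weight $a/(a+1)$. Start with a star of unit weights, whose center is $\rho$ and whose leaves are the nodes of $B$. Add

* an ear of size $b$ between $u$ and $v$, for each edge $uv$ of $B$;
* a closed ear of size $\tau+1$ from $\rho$ to $\rho$, one of whose interior nodes we call $z$;
* $K$ ears of size one between $\rho$ and $z$.

The resulting graph has $n=2K+\tau+2$ nodes. Removing one uniformly random edge from each ear leaves a spanning tree $T$ with $\Pr[e\in T]=w(e)$. Hence $w(\delta(P))\ge|P|-1$ for every partition $P$. Equality holds if and only if every part is connected in every such tree. In that case we call $P$ *tight*.

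Let $X$ be a part of a tight partition with $|X|\ge2$. If $X$ contains an interior node of an ear, other than $z$, then it contains both neighbors of that node, since either one may be its only neighbor in $T$. If $X$ contains $z$, then it contains a neighbor of $z$, and by the same rule it contains $\rho$. It then contains both arcs of the closed ear between $z$ and $\rho$. If $X$ contains two leaves of the star, it also contains $\rho$.

So $X$ contains $\rho$, and it contains every ear that it meets in an interior node, ends included. Conversely, any such set is connected in every $T$. Thus a tight partition consists of one such set $X$, possibly $\{\rho\}$, together with singletons. Let $A$ be the set of possible values of $|X|-1$. Then

$$f(k)=k-1\quad\text{if and only if}\quad n-k\in A.$$

Let $X$ consist of the closed ear, any number of the $K$ ears between $\rho$ and $z$, and either none or all of the remaining $K$ nodes. This shows that $\{\tau+1,\dots,n-1\}\subseteq A$.

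A set $X$ that omits the closed ear gives the value $|S|+b|F|$, where $S$ is a set of nodes of $B$ and $F$ is a set of edges of $B[S]$. Since $\tau=b(q-1)+h+1$, the equation $|S|+b|F|=\tau$ forces $|F|\ge q$ and then $|S|\le t$. So a tight partition with $n-\tau$ parts exhibits a clique of size $t$.

Conversely, suppose that such a clique exists. Then $A$ contains all integers in $[0,h]$, and all integers in $[bj+t,\,bj+h]$ for $1\le j\le q$. These intervals cover $\{0,\dots,\tau\}$, so $f(k)=k-1$ for all $k$.

In every case $f(2)=1$ and $f(n)=n-1$, so convexity forces $f(n-\tau)=n-\tau-1$. Therefore $f$ is linear if $B$ has a clique of size $t$, and is not convex otherwise.

For the second assertion, run the supposed algorithm with $k=n-\tau$ up to its time bound. The clique exists if and only if it returns a tight partition with $k$ parts. □

Finally, depth cannot be replaced by the distance from $k$ to a point of depth zero, unless P = NP.

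**THEOREM 4.2.** *Computing $f(k)$ is NP-hard even for graphs in which $n$ is even and every even number in $\{2,\dots,n\}$ has depth zero.*

*Proof.* Let $B$ be a bipartite graph with sides $B_1,B_2$, having $h$ nodes and $m\ge1$ edges. For a node set $S$, let $\nu(S)$ be the number of edges with an end in $S$. Computing $\min_{|S|=j}\nu(S)$ amounts to finding the largest number of edges spanned by $h-j$ nodes. This is NP-hard in bipartite graphs [7].

Give each edge of $B$ the weight $\beta=1/(100m)$. Choose distinct positive numbers $\gamma_x$, one for each node $x$ of $B$, with sum less than $\beta$. Add two nodes $u_1,u_2$ joined by an edge of weight $9/10$. For each $x\in B_i$, add a node $x'$ and a triangle $u_ixx'$ whose edges have weight $(2+\gamma_x)/3$. Thus $n=2h+2$.

Consider the quantity $w(\delta(P))-(|P|-1)$, at first ignoring the edges of $B$ and the terms $\gamma_x$. If all parts are connected, it is a sum of contributions from the triangles and from $u_1u_2$. A triangle contributes $1/3$ if it meets exactly two parts, and zero otherwise. The edge $u_1u_2$ contributes $-1/10$ if it is cut. If some part is disconnected, the quantity is at least $9/10$. The ignored terms add at most $1/50$.

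It follows that a minimum $k$-cut breaks some triangles completely, leaves the others intact, and cuts $u_1u_2$ exactly when $k$ is even. Let $\Gamma_j$ be the sum of the $j$ smallest $\gamma_x$. For $0\le j\le h$ we obtain

$$f(2j+1)=2j+\min_{|S|=j}\big(\beta\nu(S)+\gamma(S)\big),\qquad f(2j+2)=2j+\tfrac{91}{100}+\Gamma_j.$$

Since $\gamma(S)<\beta$, the value $f(2j+1)$ determines $\min_{|S|=j}\nu(S)$.

Now choose $\sigma>0$, different from all the $\gamma_x$ and larger than exactly $j$ of them. Put $\lambda=1+\sigma/2$. Up to a constant, $\ell_{2i+2}(\lambda)$ equals $\Gamma_i-\sigma i$, whose unique minimum is at $i=j$. Also

$$\ell_{2i+1}(\lambda)\ge\ell_{2i+2}(\lambda)+\lambda-\tfrac{91}{100}>\ell_{2i+2}(\lambda)$$

for every $i$. Hence $2j+2$ has depth zero. □

## REFERENCES

[1] N. Alon, R. Yuster, and U. Zwick, *Color-coding*, J. ACM, 42 (1995), pp. 844–856.

[2] M. Baïou, F. Barahona, and A. R. Mahjoub, *Separation of partition inequalities*, Math. Oper. Res., 25 (2000), pp. 243–254.

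[3] F. Barahona, *Packing spanning trees*, Math. Oper. Res., 20 (1995), pp. 104–115.

[4] F. Barahona, *On the k-cut problem*, IBM Research Report RC 20677, 1996.

[5] C. Chekuri, K. Quanrud, and C. Xu, *LP relaxation and tree packing for minimum k-cuts*, in Proc. 2nd Symp. Simplicity in Algorithms, 2019; arXiv:1808.05765.

[6] J. Chen, X. Huang, I. A. Kanj, and G. Xia, *Strong computational lower bounds via parameterized complexity*, J. Comput. System Sci., 72 (2006), pp. 1346–1367.

[7] D. G. Corneil and Y. Perl, *Clustering and domination in perfect graphs*, Discrete Appl. Math., 9 (1984), pp. 27–39.

[8] W. H. Cunningham, *Optimal attack and reinforcement of a network*, J. ACM, 32 (1985), pp. 549–561.

[9] M. J. Eisner and D. G. Severance, *Mathematical techniques for efficient record segmentation in large shared databases*, J. ACM, 23 (1976), pp. 619–635.

[10] M. X. Goemans and V. S. Ramakrishnan, *Minimizing submodular functions over families of sets*, Combinatorica, 15 (1995), pp. 499–513.

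[11] O. Goldschmidt and D. S. Hochbaum, *A polynomial algorithm for the k-cut problem for fixed k*, Math. Oper. Res., 19 (1994), pp. 24–37.

[12] A. Gupta, D. G. Harris, E. Lee, and J. Li, *Optimal bounds for the k-cut problem*, J. ACM, 69 (2022). Numbering as in arXiv:2005.08301.

[13] D. R. Karger, *Minimum cuts in near-linear time*, J. ACM, 47 (2000), pp. 46–76.

[14] J. Li, *Faster minimum k-cut of a simple graph*, in Proc. 60th IEEE Symp. Foundations of Computer Science, 2019.

[15] J. Li and T. Vaughn, *Faster minimum k-cut I: Simple and sparse weighted graphs*, arXiv:2609.27781, 2026.

[16] M. Nägele, B. Sudakov, and R. Zenklusen, *Submodular minimization under congruency constraints*, Combinatorica, 39 (2019), pp. 1351–1386.

[17] H. Narayanan, *The principal lattice of partitions of a submodular function*, Linear Algebra Appl., 144 (1991), pp. 179–216.

[18] R. Ravi and A. Sinha, *Approximating k-cuts using network strength as a Lagrangean relaxation*, European J. Oper. Res., 186 (2008), pp. 77–90.

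[19] T. Vaughn, *Faster minimum k-cut II: Improved randomized and deterministic algorithms for weighted graphs*, arXiv:2609.27797, 2026.

[20] V. V. Vazirani and M. Yannakakis, *Suboptimal cuts: Their enumeration, weight and number*, in Proc. 19th ICALP, LNCS 623, Springer-Verlag, 1992, pp. 366–377.
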